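# How Many Directions Lead Down from a Belief Propagation Saddle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed points of loopy belief propagation (BP) are the stationary points of the Bethe log-partition function on the space of reparameterizations, and all of them are saddles. We ask which saddles occur. Let $D$ be the number of free parameters in the variable beliefs. A non-degenerate local minimum of the Bethe free energy gives a saddle with exactly $D$ descending directions, while other fixed points can have as few as one. We show that this collapse requires two factors that share two variables. If there are no such factors and each factor has at most $t$ variables, every saddle has more than $tD/(2t-1)$ descending directions, whatever the degrees, domains and interaction strengths. The constant is optimal for every even $t$. In particular, the Bethe free energy of a pairwise model fails to be strictly convex in fewer than $D/3$ directions at any point. For binary pairwise models on $n$ variables we determine exactly which saddle indices occur.

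## 1 Introduction

Belief propagation has two variational descriptions. In the dual one, its fixed points are the stationary points of the Bethe free energy on the local polytope (Yedidia et al., 2005). In the primal one, given by (Werner, 2010), they are the stationary points of an unconstrained function $\tilde F$ of reparameterizations; see also (Watanabe, 2010). Werner showed that every stationary point of $\tilde F$ is a saddle. This leaves open its *index*, the number of negative eigenvalues of the Hessian.

A short calculation shows that the index is $D-k$. Here $D$ is the dimension of the variable beliefs and $k$ is the number of non-positive eigenvalues of the Hessian of the Bethe free energy. Our question is therefore how large $k$ can be.

Most earlier work asks whether $k$ is zero. Stable fixed points are related to local minima by (Heskes, 2003). The graphs on which the Hessian is always positive definite are characterized by (Watanabe & Fukumizu, 2011), and a sum rule for the parity of $k$ is due to (Watanabe & Fukumizu, 2009). Negative eigenvalues can be bounded by counting real eigenvalues of the non-backtracking matrix, see (Stephan & Zhu, 2024), but that count depends on the point considered.

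The closest result is (Watanabe, 2026b, Proposition 8.8), see also (Watanabe, 2026a, §2.1). For pairwise models with one parameter per variable, it bounds $k$ by the number of vertices that must be deleted to leave at most one cycle in each component. This is effective on very sparse graphs, but on the complete graph with $n$ vertices it gives $k\le n-3$. We show that the true maximum there is $\lfloor (n-1)/3\rfloor$.

Our main result covers every factor graph without cycles of length four, with arbitrary finite domains. If the factors have at most $t$ variables, then

$$k<\frac{t-1}{2t-1}\,D .$$

The constant cannot be improved for any even $t$, so its limit $1/2$ is optimal for factors of unbounded size. For bipartite pairwise models the optimal constant is $1/4$. As a by-product, fewer than a third of the eigenvalues of any weighted graph lie above the spectrum of its universal cover.

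## 2 Block matrices

In §2 we prove the matrix inequality that will be applied to each factor.

All matrices are real, $\|\cdot\|$ is the Frobenius norm, and $\succeq$ is the semidefinite order. Square matrices act on an orthogonal direct sum of at most $t$ spaces, where $t\ge2$. The inclusion of the $v$-th space is $\iota_v$, so $Z_{uv}=\iota_u^\top Z\iota_v$. We write $[Z]$ for the block-diagonal part of $Z$.

### 2.1 Three standard facts

If $Z\succeq0$ and $Z_{vv}$ is invertible, positivity of the Schur complement gives

$$Z\succeq Z\iota_v Z_{vv}^{-1}\iota_v^\top Z. \tag{1}$$

If $Z\succeq0$, then $\|Z_{uv}\|^2\le\|Z_{uu}\|\,\|Z_{vv}\|$. Summing over $u,v$ gives

$$\|Z\|^2\le t\,\|[Z]\|^2. \tag{2}$$

This is the estimate used by (Ando & Lin, 2015) to bound chromatic numbers.

If $Z$ is symmetric and $\Gamma=\operatorname{diag}(\gamma_i)\succ0$, then

$$\operatorname{tr}\Gamma^{-1}Z\Gamma Z=\|Z\|^2+\sum_{i,j}\frac{(\gamma_i-\gamma_j)^2}{2\gamma_i\gamma_j}Z_{ij}^2. \tag{3}$$

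### 2.2 A cubic trace inequality

**Lemma 1.** *Let $S\succeq0$ and let $\Lambda=[S]$ be invertible. Then*

$$\|S-\Lambda\|^2\le\frac{t-1}{t}\bigl(\operatorname{tr}\Lambda^{-1}S^3-\operatorname{tr}S^2\bigr). \tag{4}$$

*Proof.* Put $O=S-\Lambda$. If $t=2$, a product with an odd number of factors $O$ and otherwise block-diagonal factors has zero trace. The bracket in (4) then equals $\|O\|^2+\operatorname{tr}\Lambda^{-1}O\Lambda O$, which is at least $2\|O\|^2$ by (3).

Let $t\ge3$. We first rewrite (4). The block-diagonal matrix

$$\Delta=2\int_0^\infty e^{-s\Lambda}[O^2]e^{-s\Lambda}\,\mathrm ds\succeq0$$

satisfies $\Lambda\Delta+\Delta\Lambda=2[O^2]$. Define

$$\Gamma=\Lambda+\Delta,\qquad R=\Gamma-S=\Delta-O,\qquad J=\operatorname{tr}\Lambda^{-1}RSR\ge0 .$$

Then $\Gamma\succeq\Lambda$ and $\Lambda\Gamma+\Gamma\Lambda=2[S^2]$. Multiplying out gives

$$[R^2]=\tfrac12(\Gamma\Delta+\Delta\Gamma), \tag{5a}$$

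$$[SR]=\tfrac12(\Gamma\Delta-\Delta\Gamma), \tag{5b}$$

$$[RSR]=[S^3]-\tfrac12(\Gamma^2\Lambda+\Lambda\Gamma^2). \tag{5c}$$

Since $\operatorname{tr}\Gamma S=\operatorname{tr}\Gamma\Lambda=\operatorname{tr}S^2$, we have $\|R\|^2=\operatorname{tr}\Gamma^2-\operatorname{tr}S^2$. By (5c), $J=\operatorname{tr}\Lambda^{-1}S^3-\operatorname{tr}\Gamma^2$. Hence the bracket in (4) equals $\|R\|^2+J$. The left-hand side equals $\|R\|^2-\|\Delta\|^2$, so (4) is equivalent to

$$\|R\|^2\le t\|\Delta\|^2+(t-1)J. \tag{6}$$

To prove (6), choose an orthonormal basis in each block so that $\Gamma=\operatorname{diag}(\gamma_i)$. Put $\Omega=[SR]$. By (5b),

$$\xi:=\operatorname{tr}\Gamma^{-1}\Omega^\top\Gamma^{-1}\Omega=\sum_{i,j}\frac{(\gamma_i-\gamma_j)^2}{4\gamma_i\gamma_j}\Delta_{ij}^2 .$$

Inequality (1) for $S$ implies $[RSR]\succeq\Omega^\top\Lambda^{-1}\Omega$. Together with $\Gamma^{-1}\preceq\Lambda^{-1}$, this yields

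$$0\le\xi\le\operatorname{tr}\Lambda^{-1}\Omega^\top\Lambda^{-1}\Omega\le J. \tag{7}$$

Consider $N=\Gamma^{-1/2}R^2\Gamma^{-1/2}\succeq0$. By (5a), $\|[N]\|^2=\|\Delta\|^2+\xi$. The symmetric matrices $N$ and $R\Gamma^{-1}R$ have the same eigenvalues and hence the same norm. Expanding $\|R\Gamma^{-1}R-R\|^2\ge0$ and using $R^3=R\Gamma R-RSR$, we get

$$\begin{aligned}
\|N\|^2&\ge2\operatorname{tr}\Gamma^{-1}R\Gamma R-2\operatorname{tr}\Gamma^{-1}RSR-\|R\|^2\\
&\ge\|R\|^2+4\xi-2J .
\end{aligned}$$

In the second step we used $\Gamma^{-1}\preceq\Lambda^{-1}$ and (3), keeping from the sum in (3) only the entries of $[R]=\Delta$. Now (2) applied to $N$ gives

$$\|R\|^2\le t\|\Delta\|^2+(t-4)\xi+2J .$$

By (7) and $t\ge3$ we have $(t-4)\xi\le(t-3)J$, which proves (6). ∎

### 2.3 The inequality for one factor

**Lemma 2.** *Let $P\succeq0$ with $[P]$ invertible. Let $Y$ be symmetric with $Y\succeq\iota_v\iota_v^\top$ for every $v$. Then*

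$$\operatorname{tr}P-\operatorname{tr}YP\le\frac{t-1}{t}\sum_v\sum_{u\ne v}\operatorname{tr}P_{vv}^{-1}P_{vu}P_{uv}. \tag{8}$$

*The inequality is strict if its left-hand side is positive.*

*Proof.* Let $S=P^{1/2}$ and $\Lambda=[S]$. The matrix $\Lambda$ is invertible, because $S_{vv}x=0$ implies $S\iota_vx=0$ and thus $P_{vv}x=0$. We have

$$\operatorname{tr}YP=\sum_v\operatorname{tr}\iota_v^\top SYS\iota_v\ge\|\Lambda\|^2. \tag{9}$$

So the left-hand side of (8) is at most $\|S-\Lambda\|^2$.

Let $\Pi_v=S\iota_vP_{vv}^{-1}\iota_v^\top S$, the orthogonal projection onto the range of $S\iota_v$. Let $Z_v=S\iota_vS_{vv}^{-1}\iota_v^\top S$. By (1), $Z_v=\Pi_vZ_v\Pi_v\preceq\Pi_vS\Pi_v$. Therefore

$$\operatorname{tr}S_{vv}^{-1}(S^3)_{vv}=\operatorname{tr}SZ_v\le\|\Pi_vS\Pi_v\|^2\le\|S\Pi_v\|^2=\operatorname{tr}P_{vv}^{-1}(P^2)_{vv}. \tag{10}$$

Sum over $v$ and subtract $\operatorname{tr}S^2=\operatorname{tr}P$. This bounds the bracket in (4) by the double sum in (8), and Lemma 1 gives (8).

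Suppose equality holds in (8). Equality in (9) means $(Y-\iota_v\iota_v^\top)S\iota_v=0$ for all $v$. Thus $YS=\Lambda$, and $S$ is invertible. Equality in (10) means that the range of $S\iota_v$ is invariant under $S$. By invertibility, so is the range of $\iota_v$. Then $P$ is block-diagonal and both sides of (8) vanish. ∎

Step (9) is the square-root measurement of quantum detection theory. For one-dimensional blocks with equal diagonal entries, (8) with $1$ in place of $(t-1)/t$ is essentially the error bound of (Hausladen et al., 1996). The smaller constant is what makes our result sharp.

## 3 Bethe log-partition function

We use the setting of (Werner, 2010). Let $(V,E)$ be a hypergraph whose hyperedges have at least two elements. Variable $v$ has a finite domain $X_v$ with $|X_v|\ge2$ and lies in $n_v$ hyperedges. Put

$$D=\sum_{v\in V}(|X_v|-1).$$

A model is given by real-valued functions $\theta_v(x_v)$ and $\theta_a(x_a)$. Its beliefs are the distributions

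$$\mu_v=\exp\bigl[\theta_v-F^v(\theta)\bigr],\qquad \mu_a=\exp\Bigl[\theta_a+\sum_{v\in a}\theta_v-F^a(\theta)\Bigr],$$

where $F^v$ and $F^a$ are the normalizing terms. The Bethe log-partition function is

$$\tilde F(\theta)=\sum_aF^a(\theta)-\sum_v(n_v-1)F^v(\theta).$$

The same combination of the entropies of $\mu_a$ and $\mu_v$ is the Bethe entropy $\tilde H(\mu)$. The Bethe free energy is $-\theta\mu-\tilde H(\mu)$. Its domain is the local polytope, on which each $\mu_v$ is a marginal of every $\mu_a$ with $a\ni v$.

### 3.1 Reparameterizations and fixed points

Given unary functions $\alpha_{av}$ for $v\in a$, the reparameterization $\theta+\alpha A$ adds $\alpha_{av}$ to $\theta_a$ and subtracts it from $\theta_v$. We call $\theta$ a *BP fixed point* if its beliefs lie in the local polytope. Every positive point $\mu$ of that polytope arises from a fixed point, namely

$$\theta_v=\log\mu_v,\qquad\theta_a=\log\mu_a-\sum_{v\in a}\log\mu_v. \tag{11}$$

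By (Werner, 2010, Theorem 2), $\theta$ is a fixed point exactly when $\alpha=0$ is a stationary point of $\tilde F(\theta+\alpha A)$. The *index* of the fixed point is the number of negative eigenvalues of the Hessian in $\alpha$.

This equivalence needs $n_v\ge2$, since $\tilde F$ does not depend on $\alpha_{av}$ when $n_v=1$. We assume $n_v\ge2$ in all statements about $\tilde F$ and the index. The bounds on the number $k$ defined next do not need it.

### 3.2 Local correlations

Fix a BP fixed point. Let $L_v$ be the space of functions on $X_v$ with zero mean under $\mu_v$, with the inner product of $L^2(\mu_v)$. The space $L=\bigoplus_vL_v$ has dimension $D$. For $f\in L$ write $f_a=(f_v)_{v\in a}$.

Define the symmetric operator $\Sigma_a$ on $\bigoplus_{v\in a}L_v$ by

$$\langle f_a,\Sigma_af_a\rangle=\operatorname{Var}_{\mu_a}\sum_{v\in a}f_v(x_v).$$

It is positive definite because $\mu_a>0$. Its diagonal blocks are identities because the marginals are consistent. Hence (1) gives

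$$\Sigma_a^{-1}\succeq\iota_v\iota_v^\top\qquad(v\in a). \tag{12}$$

The *Bethe Hessian* is the symmetric operator $K$ on $L$ given by

$$\langle f,Kf\rangle=\|f\|^2+\sum_a\langle f_a,(\Sigma_a^{-1}-I)f_a\rangle. \tag{13}$$

We denote by $k$ the number of its non-positive eigenvalues, counted with multiplicity.

## 4 Saddles of belief propagation

We proceed as follows:

- In §4.1 we express the index in terms of $k$.
- In §4.2 we prove our main result, the bound on $k$.
- In §4.3 we construct extremal models.
- In §4.4 we give a consequence for graph spectra.

### 4.1 Primal and dual index

The following theorem is a Schur complement calculation. Its second statement is known, see for example (Watanabe, 2026a, §2.1) for the binary pairwise case.

**Theorem 1.** *At any BP fixed point:*

- *The index equals $D-k$.*
- *The Hessian of the Bethe free energy on the local polytope has exactly $k$ non-positive eigenvalues.*

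*Proof.* Adding a constant to $\alpha_{av}$ does not change $\tilde F$, so we may take $\alpha_{av}\in L_v$. Put $g_{av}=\sum_{b\ni v,\,b\ne a}\alpha_{bv}$. Since $n_v\ge2$, this is an invertible change of variables, and $\sum_{a\ni v}g_{av}=(n_v-1)\sum_{a\ni v}\alpha_{av}$. The Hessian of a log-partition function is a covariance, so the Hessian of $\tilde F$ is the form

$$Q(g)=\sum_a\langle g_a,\Sigma_ag_a\rangle-\sum_v\frac1{n_v-1}\Bigl\|\sum_{a\ni v}g_{av}\Bigr\|^2 .$$

Consider the following form in $(g,f)$:

$$\sum_a\bigl(\langle g_a,\Sigma_ag_a\rangle-2\langle g_a,f_a\rangle\bigr)+\sum_v(n_v-1)\|f_v\|^2 .$$

It is positive definite in $f$ alone and in $g$ alone. Completing the square in $f$ leaves $Q(g)$, and completing it in $g$ leaves $-\langle f,Kf\rangle$. By Sylvester's law of inertia, $Q$ and $-K$ have equally many negative eigenvalues, namely $D-k$.

For the second statement, write a direction parallel to the local polytope as $(\mu_vf_v,\mu_ah_a)$. Here $f\in L$ and $\mathbb E_{\mu_a}[h_a\mid x_v]=f_v$. The second derivative of $-\tilde H$ in this direction is

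$$\sum_a\mathbb E_{\mu_a}h_a^2-\sum_v(n_v-1)\|f_v\|^2 .$$

Decompose $h_a=\sum_{v\in a}g_{av}+r_a$, where $g_{av}\in L_v$ and $r_a$ is orthogonal to all unary functions. The constraints say $\Sigma_ag_a=f_a$ and leave $r_a$ free. The second derivative becomes $\langle f,Kf\rangle+\sum_a\mathbb E_{\mu_a}r_a^2$. ∎

### 4.2 Bound on the index

A hypergraph is *linear* if no two hyperedges share two variables. Equivalently, its factor graph has no cycle of length four. Every ordinary graph is linear.

**Theorem 2.** *Let $(V,E)$ be linear, with $|a|\le t$ for all $a\in E$. Then every BP fixed point satisfies*

$$k<\frac{t-1}{2t-1}\,D .$$

*Thus its index is greater than $tD/(2t-1)$ and at most $D$.*

*Proof.* Assume $k\ge1$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $K$ with non-positive eigenvalues. Let $P_a$ be its principal submatrix on the variables in $a$. Since $\operatorname{tr}KP\le0$ and $\operatorname{tr}P=k$, (13) gives

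$$k\le\sum_a\bigl(\operatorname{tr}P_a-\operatorname{tr}\Sigma_a^{-1}P_a\bigr). \tag{14}$$

As $P\succeq0$, it vanishes on the kernel of each $P_{vv}$. We may therefore replace $L_v$ by the range of $P_{vv}$ and compress each $\Sigma_a^{-1}$ to the smaller spaces. This preserves (14) and the lower bounds (12), and makes $[P]$ invertible.

Apply Lemma 2 to each term of (14). At least one term is positive, so the resulting inequality is strict. By linearity, each ordered pair of distinct variables occurs in at most one hyperedge. The summands in (8) are non-negative, and so

$$k<\frac{t-1}{t}\sum_{v\in V}\ \sum_{u\in V\setminus v}\operatorname{tr}P_{vv}^{-1}P_{vu}P_{uv}.$$

From $P^2=P$ we get $\sum_{u\ne v}P_{vu}P_{uv}=P_{vv}-P_{vv}^2$. The double sum therefore equals

$$\sum_v(\operatorname{rank}P_{vv}-\operatorname{tr}P_{vv})\le D-k .$$

Thus $tk<(t-1)(D-k)$. The statement about the index follows from Theorem 1. ∎

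By (11), the bound holds at every positive point of the local polytope. For any $\theta$, it thus limits the non-convexity of the Bethe free energy away from stationary points too.

Charging each pair of variables to at most one hyperedge is also the basis of the rank bounds for design matrices in (Dvir et al., 2014).

For bipartite graphs, such as grids, the constant $1/3$ can be lowered. We use a moment estimate in the spirit of (Kwan & Wigderson, 2023).

**Theorem 3.** *If $(V,E)$ is a bipartite graph, every BP fixed point satisfies $k<D/4$.*

*Proof.* Write $\Sigma_a=I+C_a$, and extend $C_a$ by zero to $L$. Since $|a|=2$, the matrix $C_a^2$ is block-diagonal. The spectrum of $C_a$ is symmetric about zero and hence lies in $(-1,1)$. The identity $1/(1+x)=1-x+x^2/(1+x)$ shows that some $\kappa>1/2$ satisfies $\Sigma_a^{-1}-I\succeq\kappa C_a^2-C_a$ for all $a$.

Put $C=\sum_aC_a$ and $T=I+\kappa[C^2]$. Since $[C^2]=\sum_aC_a^2$, we have $K\succeq T-C$. So $T^{-1/2}CT^{-1/2}$ has at least $k$ eigenvalues in $[1,\infty)$. By bipartiteness it has equally many in $(-\infty,-1]$. Hence

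$$2k\le\operatorname{tr}(T^{-1}C)^2\le\|T^{-1}C\|^2=\operatorname{tr}T^{-2}[C^2]\le\frac D{4\kappa}<\frac D2,$$

where we used $s/(1+\kappa s)^2\le1/(4\kappa)$ for $s\ge0$. ∎

### 4.3 Extremal models

All models in §4.3 have $n$ variables with states $\pm1$ and uniform $\mu_v$. Thus $D=n$, each $L_v$ is identified with $\mathbb R$, and $\Sigma_a$ is the correlation matrix of $\mu_a$. By (11), it suffices to specify the beliefs.

An edge $\{u,v\}$ can be given any correlation $c\in(-1,1)$ by the belief $(1+cx_ux_v)/4$. Its term in (13) is then

$$\frac{c^2(f_u^2+f_v^2)-2cf_uf_v}{1-c^2}. \tag{15}$$

**Theorem 4.** *For every even $t$ and every $m\ge2$, some binary model satisfying the hypotheses of Theorem 2 has a fixed point with*

$$k\ge\Bigl(1-\frac1m\Bigr)\frac{t-1}{2t-1}\,D .$$

*Proof.* We first build a model in which the form (13) nearly vanishes on a large subspace. The variables are the $(t-1)$-subsets of $\{1,\dots,2t-1\}$. Each $t$-subset defines a hyperedge, consisting of the $t$ variables contained in it. Two variables of a hyperedge determine it by their union, so the hypergraph is linear. Every variable lies in $t$ hyperedges.

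Put $\sigma_{av}=(-1)^{i-1}$ if $v$ is obtained from the $t$-set of $a$ by deleting its $i$-th smallest element. Let

$$W=\Bigl\{f\ \Big|\ \sum_{v\in a}\sigma_{av}f_v=0\ \text{ for all }a\Bigr\}.$$

This is the kernel of exterior multiplication by $e=(1,\dots,1)$ on $\bigwedge^{t-1}\mathbb R^{2t-1}$. That kernel is $e\wedge\bigwedge^{t-2}e^\perp$, so

$$\dim W=\binom{2t-2}{t-2}=\frac{t-1}{2t-1}\binom{2t-1}{t-1}.$$

Since $t$ is even, there are states $x_a$ with $\sum_{v\in a}\sigma_{av}x_v=0$. The uniform distribution on them has uniform marginals and correlations $-\sigma_{au}\sigma_{av}/(t-1)$. Mixing it with the uniform distribution on all states gives positive beliefs with

$$\Sigma_a=(1+\delta)I-\delta\sigma_a\sigma_a^\top$$

for any chosen $\delta\in(0,\frac1{t-1})$. For $f\in W$ we get $\langle f,Kf\rangle=\eta\|f\|^2$, where $\eta=t/(1+\delta)-(t-1)$. Note that $\eta\to0$ as $\delta\to1/(t-1)$.

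Now take $m$ copies of this model. Join every two copies of the same variable by an edge of correlation $-\varepsilon$. The hypergraph remains linear. Consider vectors $f=(f^1,\dots,f^m)$ with $f^i\in W$ and $\sum_if^i=0$. By (15),

$$\begin{aligned}
\langle f,Kf\rangle&=\eta\|f\|^2+\frac{(m-1)\varepsilon^2\|f\|^2+2\varepsilon\sum_{i<j}\langle f^i,f^j\rangle}{1-\varepsilon^2}\\
&=\Bigl(\eta-\frac{\varepsilon-(m-1)\varepsilon^2}{1-\varepsilon^2}\Bigr)\|f\|^2 .
\end{aligned}$$

Take $\varepsilon=1/m$ and then $\eta$ small enough. The form is negative definite on this subspace, which has dimension $(m-1)\dim W$. ∎

For pairwise models we can say exactly what occurs.

**Theorem 5.** *For $n\ge3$, the indices of BP fixed points of binary models on the complete graph with $n$ vertices are exactly the integers in $(2n/3,\,n]$. Moreover, for every $j\ge1$, some binary model on a bipartite graph with $4j+1$ vertices has a fixed point with $k=j$.*

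*Proof.* Let $\ell\in\{3,4\}$ and $j\ge1$. Take $j$ disjoint cycles of length $\ell$ and one further vertex $w$. For small $\delta>0$, assign correlations as follows:

- Each cycle edge has correlation $1-\delta^4$.
- Vertex $w$ is joined to two vertices of each cycle, with correlation $\delta$.
- Every two cycles are joined by one edge, with correlation $-4\delta^2$.

For $\ell=4$, colour the cycles alternately black and white. Join $w$ to black vertices, and let the edges between cycles join opposite colours. The graph is then bipartite.

For $y\in\mathbb R^j$ put $s=\sum_iy_i$. Let $f$ equal $y_i$ on the $i$-th cycle and $2\delta s$ at $w$. By (15), a cycle with correlation $c$ contributes $\ell y_i^2(1-c)/(1+c)$ to (13), counting its vertices. This is $O(\delta^4)y_i^2$. Adding the terms of $w$, of its edges, and of the edges between cycles gives

$$\begin{aligned}
\langle f,Kf\rangle&=\delta^2\bigl(4s^2+(2\|y\|^2-8s^2)+4(s^2-\|y\|^2)\bigr)+O(\delta^4)\|y\|^2\\
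&=\bigl(-2\delta^2+O(\delta^4)\bigr)\|y\|^2 .
\end{aligned}$$

So $k\ge j$ for small $\delta$. There are $\ell j+1$ vertices, hence $k=j$ by Theorem 2 or 3.

For the first claim, take $\ell=3$ and any $j$ with $1\le j<n/3$. Add $n-3j-1$ vertices and give all missing edges correlation zero. This appends an identity block to $K$, so the index is $n-j$. Index $n$ is obtained when all correlations are zero. Theorem 2 excludes all other values. ∎

Finally, linearity cannot be dropped from Theorem 2.

**Theorem 6.** *For every $n\ge12$, some binary model with $n$ variables and hyperedges of size four has a fixed point of index one.*

*Proof.* Let $E$ consist of all 4-subsets of $V$. Put $\delta=1/(2n-2)$ and

$$\mu_a=\tfrac1{16}\Bigl(1-\delta\sum_{\{u,v\}\subset a}x_ux_v\Bigr)>0 .$$

All correlations equal $-\delta$. The off-diagonal entries of $\Sigma_a^{-1}$ equal $h=\delta/((1+\delta)(1-3\delta))>\delta$, and the diagonal entries equal $1+3\delta h$.

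With $r=\binom{n-2}2$, we get $K_{uv}=rh$ and $K_{vv}=1+(n-1)r\delta h=1+rh/2$. The constant vector has a positive eigenvalue. On its orthogonal complement the eigenvalue is $1-rh/2<1-r/(4n-4)$, which is negative for $n\ge12$. Hence $k=n-1$. ∎

### 4.4 Relation to the universal cover

With all correlations equal to $1/r$, where $|r|>1$, the matrix $(r^2-1)K$ is the one whose negative eigenvalues are used to count communities in (Saade et al., 2014). That count is therefore below $n/3$ on every simple graph. The following statement covers arbitrary weights.

**Theorem 7.** *Let $M$ be a real symmetric matrix whose off-diagonal entries are supported on a connected simple graph with $n$ vertices. Let $\lambda^*$ be the top of the spectrum of its lift $\hat M$ to the universal covering tree. Then at most $\lfloor(n-1)/3\rfloor$ eigenvalues of $M$ exceed $\lambda^*$. This number is attained for every $n$.*

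*Proof.* Choose $z>\lambda^*$ below all the eigenvalues in question. The operator $z-\hat M$ is positive and invertible. Let $1/p_v$ be the diagonal entry of its inverse at a lift of $v$. Define $1/q_{vu}$ in the same way after deleting from the tree the lift of the edge $\{u,v\}$ at that vertex. These numbers are positive and satisfy the standard Schur complement recursions (see Watanabe, 2026b, §2.2)

$$p_v=z-M_{vv}-\sum_{u\sim v}\frac{M_{uv}^2}{q_{uv}},\qquad q_{vu}=p_v+\frac{M_{uv}^2}{q_{uv}} .$$

For each edge $a=\{u,v\}$, the matrix

$$Y_a=\begin{pmatrix}q_{uv}&-M_{uv}\\-M_{uv}&q_{vu}\end{pmatrix}$$

is therefore positive definite, and its inverse has diagonal $(1/p_u,1/p_v)$. Moreover,

$$z-M=\sum_aY_a-\operatorname{diag}\bigl((n_v-1)p_v\bigr).$$

Multiplying on both sides by $\operatorname{diag}(p_v^{-1/2})$ gives the matrix (13) of a binary pairwise model. The bound follows from Theorem 2.

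For attainment, take $M=-K$ from the proof of Theorem 5 with $j=\lfloor(n-1)/3\rfloor$; the cases $n\le3$ are trivial. Root the covering tree at $o$. For finitely supported $f$, the lifted form (13) equals $f_o^2$ plus the sum over edges of $\langle f_a,\Sigma_a^{-1}f_a\rangle-f_u^2$, where $u$ is the end of $a$ nearer to $o$. Every term is non-negative by (12). Hence $\lambda^*\le0$, while $M$ has $j$ positive eigenvalues. ∎

## 5 Conclusion

The saddles of the Bethe log-partition function are far more constrained than their indefiniteness alone suggests. On a factor graph without four-cycles, each has more than half of the $D$ descending directions that it would have at a non-degenerate Bethe minimum. The fraction rises to two thirds for pairwise models and to three quarters for bipartite ones, and all three fractions are optimal.

We have not determined the optimal constant in Theorem 2 for odd $t$. It lies between $(t-2)/(2t-3)$ and $(t-1)/(2t-1)$. The correlation matrices in Theorem 4 exist for odd $t$ as well, so any improvement must use the fact that they come from distributions on finite domains.

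Our results concern the shape of the fixed points and do not imply that BP converges. We also do not know whether similar bounds hold for the region graphs of generalized BP.

## References

Ando, T., & Lin, M. (2015). Proof of a conjectured lower bound on the chromatic number of a graph. *Linear Algebra and its Applications, 485*, 480–484.

Dvir, Z., Saraf, S., & Wigderson, A. (2014). Improved rank bounds for design matrices and a new proof of Kelly's theorem. *Forum of Mathematics, Sigma, 2*, e4.

Hausladen, P., Jozsa, R., Schumacher, B., Westmoreland, M., & Wootters, W. K. (1996). Classical information capacity of a quantum channel. *Physical Review A, 54*, 1869–1876.

Heskes, T. (2003). Stable fixed points of loopy belief propagation are minima of the Bethe free energy. *Advances in Neural Information Processing Systems (NIPS)*.

Kwan, M., & Wigderson, Y. (2023). The inertia bound is far from tight. arXiv:2312.04925.

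Saade, A., Krzakala, F., & Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems (NIPS)*.

Stephan, L., & Zhu, Y. (2024). Community detection with the Bethe-Hessian. arXiv:2411.02835.

Watanabe, Y. (2010). Discrete geometric analysis of message passing algorithm on graphs. arXiv:1004.4942.

Watanabe, Y. (2026a). Binary belief propagation fixed points: Finiteness, rigidity, and topological complexity. arXiv:2611.11713.

Watanabe, Y. (2026b). Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points. arXiv:2611.29381.

Watanabe, Y., & Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. *Advances in Neural Information Processing Systems (NIPS)*. arXiv:1002.3307.

Watanabe, Y., & Fukumizu, K. (2011). Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605.

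Werner, T. (2010). Primal view on belief propagation. *Conference on Uncertainty in Artificial Intelligence (UAI)*.

Yedidia, J. S., Freeman, W. T., & Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Information Theory, 51*, 2282–2312.
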